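# Minimax density estimation for sums of independent high-dimensional vectors with bounded χ²-divergence from normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sum of $m\ge2$ independent random vectors in $\mathbb R^d$. Suppose that each summand has bounded χ²-divergence from an unknown normal law, and that none of these normal laws contributes more than a fraction $\lambda<1$ of their total variance in any direction. We also impose a weak compactness condition, which allows $L_1$-Hölder constants as large as $e^d$. We show that for $n=d^k$ observations and $d\to\infty$, the minimax $L_1$-risk for the density of the sum has order $\lambda^{k/2}$, with constants free of $k$. We also find the exact exponent for all superpolynomial, subexponential sample sizes. Thus two summands already make polynomial sample sizes sufficient, while the density of one summand requires exponentially many observations. The proof rests on a convexity property of Fock space norms.

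*AMS 2020 subject classifications.* 62G07, 62C20, 30H20.

*Key words and phrases.* Convolution, curse of dimensionality, metric entropy, Bargmann transform, hypercontractivity.

## 1. Introduction

A convolution of densities is often much easier to estimate than its factors. Frees (1994) obtains the rate $n^{-1/2}$ for densities of functions of several observations. Schick and Wefelmeyer (2004) show that a convolution of kernel estimators has this rate in $L_1$ and $C_0(\mathbb R)$, and prove functional central limit theorems. For other norms, other estimators and weaker smoothness conditions see Giné and Mason (2007), Schick and Wefelmeyer (2007) and Chesneau, Comte and Navarro (2013). In these results the dimension is fixed. They leave open whether convolution helps at sample sizes that are not exponential in the dimension.

Related work in high dimensions uses other sources of regularity. Normal approximation, as in Courtade, Fathi and Pananjady (2019), needs many summands. If one summand is a known normal vector, Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020) bound the error of the plug-in estimator by $c^dn^{-1/2}$ for subgaussian data. Kontonis, Tzamos and Zampetakis (2019) treat normal laws truncated to an unknown set. They use Hermite expansions whose degree grows with the surface area of the set.

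Here we determine the minimax rate for a fixed number of summands, all of which may be unknown and very rough. Let $m\ge2$ and $d\ge2$, and let $g=f_1*\dots*f_m$, where the $f_i$ are densities on $\mathbb R^d$. Fix $\lambda\in[1/m,1)$, $M\ge1$, $L\ge1$ and $s\in(0,1]$. We assume that there are normal densities $\phi_i$, with unknown means $\mu_i$ and covariance matrices $\Sigma_i$, such that for $i=1,\dots,m$:

**(A)** $\int f_i^2/\phi_i\le M^2$.

**(B)** $\Sigma_i\le\lambda(\Sigma_1+\dots+\Sigma_m)$.

**(C)** $|\mu_i|\le L$, $\;L^{-1}I\le\Sigma_i\le LI$, and $\|f_i(\cdot+v)-f_i\|_1\le L|v|^s$ for $v\in\mathbb R^d$.

Let $\mathcal G$ be the resulting class of densities $g$. For identically distributed summands, (B) holds with $\lambda=1/m$. Condition (C) only provides compactness, and $L$ may be as large as $e^d$. The substantial restriction is (A). For fixed $M$ and large $d$ it excludes products of $d$ copies of a non-normal density. It does cover normal data under an unknown selection mechanism. For example, condition a standard normal vector on any set of probability at least $1/4$ that meets each line in at most $K$ intervals. Then (A) and (C) hold with $M=2$, $s=1$ and $L=4K$.

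Suppose we have $n$ independent observations from each $f_i$, and let
$$R_{n,d}=\inf_{\hat g}\ \sup_{f_1,\dots,f_m}E\|\hat g-g\|_1$$
be the minimax risk under (A)–(C). Keep $m,\lambda,s$ and $M\ge2$ fixed, let $L$ lie between a constant $L_0(m,\lambda)$ and $e^d$, and let $d\to\infty$. Our main result, Theorem 4, says that for $n=\lceil d^k\rceil$,
$$c\lambda^{k/2}\le\liminf R_{n,d}\le\limsup R_{n,d}\le C\lambda^{k/2},\tag{1.1}$$
where $c$ and $C$ do not depend on $k$. If $\log n/\log d\to\infty$ and $\log n=o(d)$, then
$$\log\frac1{R_{n,d}}\sim\frac{\log(1/\lambda)\,\log n}{2\log(d/\log n)}.\tag{1.2}$$

For two identically distributed summands, accuracy $\delta$ therefore requires $d^{\,2\log_2(1/\delta)+O(1)}$ observations. This is $(1/\delta)^{2\log_2d}$ up to a fixed power of $d$, so the dimension enters the exponent of $1/\delta$ only through its logarithm. In contrast, a single $f_i$ cannot be estimated to accuracy $1/40$ with subexponentially many observations. The upper bounds need only observations of the sum.

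In Section 2 we bound a convolution by the largest correlation of one factor with a complex exponential, raised to a power of order $1/\log d$. In Section 3 we deduce an entropy bound for $\mathcal G$ and construct the estimator. Section 4 contains the lower bound and the proofs of (1.1) and (1.2). In Section 5 we show that a polynomial-time estimator would solve a lattice problem that is believed to be hard.

## 2. An Inequality for Convolutions

Let $\phi$ be the standard normal density on $\mathbb R^d$. Let $\mathcal H$ be the complex space $L_2(\phi)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $z,w\in\mathbb C^d$ write $z\cdot w=\sum z_jw_j$, without conjugation. Let $Z$ have density $\pi^{-d}e^{-|z|^2}$ on $\mathbb C^d$. The transform of Bargmann (1961),
$$\tilde h(z)=\int h(x)e^{z\cdot x-z\cdot z/2}\phi(x)\,dx,$$
maps $\mathcal H$ to entire functions and Hermite polynomials to monomials. It satisfies $E|\tilde h(Z)|^2=\|h\|^2$. The functions
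$$e_\alpha(x)=\exp(\alpha\cdot x-\alpha\cdot\alpha/2-|\alpha|^2/2),\qquad\alpha\in\mathbb C^d,$$
are unit vectors in $\mathcal H$, and
$$\langle h,e_\alpha\rangle=\tilde h(\bar\alpha)e^{-|\alpha|^2/2},\qquad|\langle e_\alpha,e_\beta\rangle|=e^{-|\alpha-\beta|^2/2}.\tag{2.1}$$

We use the Fock space norms
$$N_t(h)=\big(E|\tilde h(\sqrt t\,Z)|^{2/t}\big)^{t/2},\quad0<t\le1,\qquad N_0(h)=\sup_\alpha|\langle h,e_\alpha\rangle|.$$
Note that $N_0(h)\le\|h\|=N_1(h)$. With $Q(z)=|\tilde h(z)|^2e^{-|z|^2}$ we have $N_t(h)^{2/t}=(\pi t)^{-d}\int Q^{1/t}$ and $\sup Q=N_0(h)^2$. Hence
$$N_t(h)\le t^{-dt/2}N_0(h)^{1-t}\|h\|^t.\tag{2.2}$$
In particular, $N_t$ is a continuous norm on $\mathcal H$.

The norm relevant to convolutions is $N_\lambda$, for which the factor in (2.2) is exponential in $d$. The next lemma lets us apply (2.2) at a much smaller $t$ instead. Its monotonicity statement is the strong hypercontractivity of Janson (1983) and Carlen (1991). We know of no earlier source for the convexity statement.

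**Lemma 1.** *For nonzero $h\in\mathcal H$, $\log N_t(h)$ is a nondecreasing convex function of $\log t$ for $t\in(0,1]$.*

*Proof.* By continuity we may assume that $h$ is a polynomial. For $\eta>0$, the function $\ell=\log(|\tilde h|^2+\eta)$ is continuous, plurisubharmonic, bounded below and of at most logarithmic growth. Put
$$\Phi(t)=t\log E\exp\big(\ell(\sqrt t\,Z)/t\big).$$
Since $\Phi(t)\to2\log N_t(h)$ as $\eta\downarrow0$, it suffices to prove the assertions for $\Phi$.

Let $B$ be a Brownian motion in $\mathbb C^d$ with $B_1$ distributed as $Z$. Boué and Dupuis (1998) show that for bounded measurable $F$,
$$\log Ee^{F(B_1)}=\sup_vE\Big[F\Big(B_1+\int_0^1v_u\,du\Big)-\int_0^1|v_u|^2du\Big].\tag{2.3}$$
The supremum is over progressively measurable $v$ with $E\int_0^1|v_u|^2du<\infty$. The usual factor $1/2$ is absent because the real coordinates of $B_1$ have variance $1/2$. By monotone convergence, (2.3) extends to $F$ bounded below.

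For a complex $d\times d$ matrix $A$ set
$$J(A,v)=E\Big[\ell\Big(AB_1+\int_0^1v_u\,du\Big)-\int_0^1|v_u|^2du\Big].$$
If $A$ is $\sqrt t$ times a unitary matrix, apply (2.3) to $F(z)=\ell(Az)/t$ and replace $Av$ by $v$. This gives
$$\sup_vJ(A,v)=\Phi(t).\tag{2.4}$$

For fixed $v$, the map $A\mapsto J(A,v)$ is continuous and plurisubharmonic. Let $A$ have operator norm at most $\sqrt t$ and singular value decomposition $U\operatorname{diag}(\tau_1,\dots,\tau_d)V$. Applying the maximum principle on the disc $|\tau_j|\le\sqrt t$ to each $\tau_j$ in turn, and then (2.4), we get
$$J(A,v)\le\Phi(t)\quad\text{whenever }\|A\|_{\rm op}^2\le t.\tag{2.5}$$
Together with (2.4), this shows that $\Phi$ is nondecreasing.

Now let $t_1<t_2$, and choose $a,b$ with $a+b\log t_j=\Phi(t_j)$ for $j=1,2$. On the annulus $t_1\le|\tau|^2\le t_2$, the function $J(\tau I,v)$ is subharmonic and $a+b\log|\tau|^2$ is harmonic. By (2.4), the second dominates the first on the boundary, and hence throughout. Taking the supremum over $v$ gives $\Phi(t)\le a+b\log t$ for $t_1\le t\le t_2$. □

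For a possibly complex function $f_i$, call $h_i(x)=(f_i/\phi_i)(\mu_i+\Sigma_i^{1/2}x)$ its *ratio* with respect to $\phi_i$. Then $\|f_i\|_1\le\|h_i\|$, and (A) reads $\|h_i\|\le M$. For $0<t\le\lambda$ put
$$\vartheta=\vartheta(t)=(1-t)\,\frac{\log\lambda}{\log t}\in(0,1).\tag{2.6}$$

**Theorem 1.** *Let $\phi_1,\dots,\phi_m$ satisfy* (B)*, and let the functions $f_1,\dots,f_m$ have ratios $h_1,\dots,h_m\in\mathcal H$. Then*
$$\|f_1*\dots*f_m\|_1\le\prod_{i=1}^mN_\lambda(h_i).\tag{2.7}$$
*Moreover, for $h\in\mathcal H$ and $0<t\le\lambda$,*
$$N_\lambda(h)\le\min\big\{\|h\|,\ \lambda^{-dt/2}N_0(h)^{\vartheta}\|h\|^{1-\vartheta}\big\}.\tag{2.8}$$

*Proof.* Lemma 1 gives $N_\lambda\le N_1$ and $N_\lambda\le N_t^\theta N_1^{1-\theta}$ with $\theta=\log\lambda/\log t$. Inserting (2.2) and using $t^\theta=\lambda$, we obtain (2.8).

For (2.7) we may assume that the $h_i$ are nonzero polynomials. Put $\Sigma=\sum_i\Sigma_i$ and $A_i=\Sigma^{-1/2}\Sigma_i^{1/2}$. Then $\sum_iA_iA_i^\top=I$, and $\|A_i\|_{\rm op}^2\le\lambda$ by (B). With independent standard normal vectors $X_i$, the ratio of $f_1*\dots*f_m$ with respect to $\phi_1*\dots*\phi_m$ is
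$$h(y)=E\Big[\prod_ih_i(X_i)\,\Big|\,\sum_iA_iX_i=y\Big].$$
Therefore $\tilde h(z)=\prod_i\tilde h_i(A_i^\top z)$.

Define $\ell_i,J_i,\Phi_i$ from $h_i$ as in the proof of Lemma 1. We split the cost in (2.3) as $|v|^2=\sum_i|A_i^\top v|^2$, as in the proof of the Brascamp–Lieb inequality by Lehec (2014). By (2.5),
$$\log\|h\|^2\le\log E\exp\sum_i\ell_i(A_i^\top Z)=\sup_v\sum_iJ_i(A_i^\top,A_i^\top v)\le\sum_i\Phi_i(\lambda).$$
Letting $\eta\downarrow0$ gives $\|h\|\le\prod_iN_\lambda(h_i)$, and (2.7) follows. □

**Remark 1.** Theorem 1 yields an inequality for characteristic functions that requires no smoothness. If two densities $f,f'\le M\phi$ have characteristic functions that differ everywhere by at most $\varepsilon<1$, then
$$\|f*f-f'*f'\|_1\le3M^2\varepsilon^{1/(4\log_2d)}.$$
Indeed, let $h=(f-f')/\phi$ and write $\varepsilon=Me^{-R^2/2}$. For a unit vector $a$ and $\xi\in\mathbb R^d$, the entire function $\zeta\mapsto\int h(x)e^{\zeta a\cdot x+i\xi\cdot x}\phi(x)dx$ is bounded by $\varepsilon$ on the imaginary axis, and by $Me^{u^2/2}$ on the line $\operatorname{Re}\zeta=u$. For $u=|\operatorname{Re}\alpha|\le R$, the three lines theorem gives $|\langle h,e_\alpha\rangle|\le Me^{-R^2/2+uR-u^2}$. For $u>R$ we have the bound $Me^{-u^2/2}$. Hence $N_0(h)\le(M\varepsilon)^{1/2}$. Now apply Theorem 1 to $(f-f')*(f+f')$ with $\lambda=1/2$ and $t=1/d$.

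## 3. An Upper Bound in $L_1$

By Theorem 1, it suffices to approximate the factors of a convolution in the weak norm $N_0$. We do this by a greedy procedure of the kind used by Jones (1992) and Frieze and Kannan (1999). In this section $C$ denotes absolute constants.

We need the Ornstein–Uhlenbeck operator $T_\rho h(x)=Eh(\rho x+\sqrt{1-\rho^2}\,W)$, where $W$ is standard normal. It multiplies Hermite polynomials of degree $j$ by $\rho^j$. If $X$ has density $h\phi$ and is independent of $W$, then $\rho X+\sqrt{1-\rho^2}\,W$ has density $(T_\rho h)\phi$.

**Lemma 2.** *Let $0<\varepsilon<1$ and $0<t\le\lambda$. There are $g_1,\dots,g_K\in\mathcal G$ with*
$$\log K\le Cmd^2s^{-1}\varepsilon^{-2}\log(dL/\varepsilon)$$
*such that every $g\in\mathcal G$ satisfies $\min_j\|g-g_j\|_1\le12(2M)^m\lambda^{-dt/2}\varepsilon^\vartheta$.*

*Proof.* We first discretize the normal densities. Consider the tuples $(\phi_1,\dots,\phi_m)$ allowed by (B) and (C). On this set, the Hellinger distance is Lipschitz in the mean and covariance entries, with a constant polynomial in $d$ and $L$. So there is a subset of log-cardinality at most $Cmd^2\log(dL/\varepsilon)$ that contains, for each tuple, a tuple $(\psi_1,\dots,\psi_m)$ with $\int(\sqrt{\phi_i}-\sqrt{\psi_i})^2\le\varepsilon^2$ for all $i$.

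Put $f_i'=f_i(\psi_i/\phi_i)^{1/2}$. By the Cauchy–Schwarz inequality, $\|f_i-f_i'\|_1\le M\varepsilon$. From now on ratios are taken with respect to $\psi_i$. The ratio $h_i'$ of $f_i'$ satisfies $\|h_i'\|\le M$.

Next we smooth slightly. Put
$$b=(\varepsilon/L)^{1/s}(dL)^{-1/2},\qquad\rho=(1-b^2)^{1/2},\qquad h_i=T_\rho h_i'.$$
By (C) and $\|f_i-f_i'\|_1\le M\varepsilon$, convolving $h_i'\phi$ with $N(0,b^2I)$ changes it in $L_1$ by at most
$$2M\varepsilon+L(b\sqrt{dL})^s=2M\varepsilon+\varepsilon.$$
The densities of $N(x,b^2I)$ and $N(\rho x,b^2I)$ differ in $L_1$ by at most $(1-\rho)|x|/b\le b|x|$. So this convolution is within $Mb\sqrt d\le M\varepsilon$ of $h_i\phi$. The function $f_i''$ with ratio $h_i$ thus satisfies $\|f_i-f_i''\|_1\le5M\varepsilon$ and $\|f_i''\|_1\le M$. Hence
$$\|g-f_1''*\dots*f_m''\|_1\le5mM^m\varepsilon\le3(2M)^m\varepsilon^\vartheta.\tag{3.1}$$
Also $\|h_i\|\le M$ and $\tilde h_i(z)=\tilde h_i'(\rho z)$. By (2.1),
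$$|\langle h_i,e_\alpha\rangle|\le Me^{-b^2|\alpha|^2/2}.\tag{3.2}$$

We now approximate $h_i$. Let $\mathcal A$ be the lattice $\varepsilon d^{-1/2}\mathbb Z^{2d}$ in $\mathbb C^d$, and start with $r_i=h_i/M$. As long as there are $\alpha\in\mathcal A$ and a fourth root of unity $\zeta$ with $\operatorname{Re}\langle r_i,\zeta e_\alpha\rangle>\varepsilon$, replace $r_i$ by $r_i-\varepsilon\zeta e_\alpha$. Each step lowers $\|r_i\|^2$ by more than $\varepsilon^2$, so there are at most $\varepsilon^{-2}$ steps.

At the end, $|\langle r_i,e_\alpha\rangle|\le\sqrt2\,\varepsilon$ on $\mathcal A$. Every $\beta\in\mathbb C^d$ is within $\varepsilon$ of some $\alpha\in\mathcal A$. By (2.1), $e_\beta$ is then within $\varepsilon$ of a unimodular multiple of $e_\alpha$. The final residual therefore satisfies
$$\|r_i\|\le1,\qquad N_0(r_i)\le3\varepsilon.\tag{3.3}$$

To count the possible outcomes, put $\Delta=(2\log(2/\varepsilon^2))^{1/2}$. When a point $\alpha$ is selected, either $|\langle h_i/M,e_\alpha\rangle|>\varepsilon/2$, or $|\langle e_\beta,e_\alpha\rangle|>\varepsilon^2/2$ for a previously selected $\beta$. In the first case $|\alpha|\le\Delta/b$ by (3.2). In the second, $|\alpha-\beta|\le\Delta$ by (2.1). All selected points thus have norm at most $\Delta(b^{-1}+\varepsilon^{-2})$. It follows that $q_i=h_i-Mr_i$ belongs to a fixed set of log-cardinality at most $Cds^{-1}\varepsilon^{-2}\log(dL/\varepsilon)$.

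Finally, replace the ratios $h_i$ in the convolution by the $q_i$, one at a time. Since $\|q_i\|\le2M$, Theorem 1 and (3.3) bound the total change in $L_1$ by
$$\sum_{i=1}^m2^{i-1}M^mN_\lambda(r_i)\le3(2M)^m\lambda^{-dt/2}\varepsilon^\vartheta.$$
With (3.1), this covers $\mathcal G$ by the required number of balls of radius $6(2M)^m\lambda^{-dt/2}\varepsilon^\vartheta$. Choose one member of $\mathcal G$ from each ball that meets $\mathcal G$. □

Given densities $g_1,\dots,g_K$ and $n$ independent observations from an arbitrary density $g$, the minimum distance estimator of Yatracos (1985) satisfies
$$E\|\hat g-g\|_1\le3\min_j\|g_j-g\|_1+C\big(\log(2K)/n\big)^{1/2};\tag{3.4}$$
see Devroye and Lugosi (2001, Chapters 6 and 7).

**Theorem 2.** *Let $\mathcal G$ be nonempty, $0<t\le\lambda$ and $H=d^2s^{-1}\log(dLn)$. There is an estimator $\hat g$, based on $n$ independent observations from $g$, such that for every density $g$,*
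$$E\|\hat g-g\|_1\le3\inf_{g'\in\mathcal G}\|g-g'\|_1+C(2M)^m\lambda^{-dt/2}\Big(\frac Hn\Big)^{\vartheta/(2+2\vartheta)}.$$

*Proof.* The bound is trivial if $H\ge n$. Otherwise apply (3.4) to the densities of Lemma 2 with $\varepsilon=(H/n)^{1/(2+2\vartheta)}$. Since $\varepsilon\ge1/n$, we have $\log(2K)/n\le CmH/(n\varepsilon^2)=Cm\varepsilon^{2\vartheta}$. □

**Remark 2.** In the sampling scheme of Schick and Wefelmeyer (2004), one observes $X_1,\dots,X_n$, and $f_i$ is the density of $u_i(X_1)$ for a known function $u_i$. Disjoint blocks of observations give $\lfloor n/m\rfloor$ independent copies of $u_1(X_1)+\dots+u_m(X_m)$, to which Theorem 2 applies.

**Remark 3.** For $L\le e^d$ and any fixed accuracy, polynomial sample sizes still suffice if (A) is weakened to $\int f_i\log(f_i/\phi_i)\le K_0$ with $K_0$ fixed. Indeed, $\int(f_i-T\phi_i)_+\le(K_0+1)/\log T$ for $T>1$. For large $T$, the normalized version of $\min(f_i,T\phi_i)$ satisfies (A) with $M^2=2T$, and (C) with $6TL$ in place of $L$. So we can first choose $T$ to make the first term in Theorem 2 small, and then take $t=1/d$ and $n=d^k$ with $k$ large.

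## 4. The Minimax Rate

The lower bound uses random perturbations of $\phi$ whose Hermite expansions start at degree $k$. Put $\sigma^2=(1/\lambda-1)/(m-1)$, which is at most one, and $L_0=\max(2,\sigma^{-2})$.

**Theorem 3.** *Let $M\ge2$ and $L\ge L_0$. Let $k\ge2$ and $p\ge20$ be integers with $kp\le d$, and put $\kappa=(1-1/p)^k$. If $n\le2^{-12}\kappa^4p^k$, then*
$$R_{n,d}\ge\kappa\lambda^{k/2}/40.$$
*If $\lambda=1/m$ and $mn\le2^{-12}\kappa^4p^k$, then the minimax risk under the restriction $f_1=\dots=f_m$ is at least $c_m\kappa m^{-k/2}$, where $c_m>0$ depends only on $m$.*

*Proof.* Let $x_1,\dots,x_k\in\mathbb R^p$ be disjoint blocks of coordinates of $x$, and put
$$\omega(x)=\frac{x_1}{|x_1|}\otimes\dots\otimes\frac{x_k}{|x_k|}\in\mathbb R^N,\qquad N=p^k.$$
This is a unit vector, and its second moment matrix under $\phi$ is $I/N$. Let $\Theta$ be standard normal in $\mathbb R^N$, and set
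$$P_\Theta(x)=\Theta\cdot\omega(x),\qquad f_\Theta=\phi\,\big(1+\tfrac12\sin P_\Theta\big).$$
Since $\sin P_\Theta$ is odd in each block, $f_\Theta$ is a density. Take $f_1=f_\Theta$ and $\phi_1=\phi$, and let $f_i=\phi_i$ be the $N(0,\sigma^2I)$ density for $i\ge2$. Then (A) and (B) hold, and (C) holds for $i\ge2$.

We check (C) for $f_\Theta$. Each block defines a way of viewing $\Theta$ as a $p\times p^{k-1}$ matrix. Let $\Omega$ be the event that all $k$ of these matrices have operator norm at most $3p^{(k-1)/2}$. The norm of an $a\times b$ standard normal matrix exceeds $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence
$$P(\Omega^c)\le k\exp(-p^{k-1}/2)\le\kappa^2/256.$$
On $\Omega$, for $v$ supported in block $j$, integration over the other blocks gives
$$\|\partial_vP_\Theta\|^2\le9|v|^2\int|x_j|^{-2}\phi(x)\,dx=\frac{9|v|^2}{p-2}\le|v|^2.$$
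Derivatives along different blocks are orthogonal by parity, so $\|\partial_vP_\Theta\|\le|v|$ for all $v$. Thus $\|\partial_vf_\Theta\|_1\le2|v|$, and $\|f_\Theta(\cdot+v)-f_\Theta\|_1\le2\min(1,|v|)\le2|v|^s$. So (C) holds on $\Omega$.

Let $\rho=\sqrt\lambda$. After multiplication by $\rho$, the sum has density $\phi(1+G_\Theta/2)$, where $G_\Theta=T_\rho\sin P_\Theta$. A function that is odd in each of $k$ blocks has no Hermite components of degree below $k$. Therefore
$$\|G_\Theta\|\le\rho^k.\tag{4.1}$$

Let $X$ and $Y$ be jointly normal, each standard, with cross-covariance $\rho I$, and independent of $\Theta$ and the data. Put $w=\sin P_\Theta(Y)$. Let $U$ be the cosine of the angle between the first blocks of $X$ and $Y$. Integrating first over $\Theta$, we find
$$E[G_\Theta(Y)w]=e^{-1}E\sinh\big(\omega(X)\cdot\omega(Y)\big)=e^{-1}\sum_{j\text{ odd}}\frac{(EU^j)^k}{j!}.$$
Each $EU^j$ is a sum of terms of the form $\langle q,T_\rho q\rangle$ and is hence nonnegative. Let $W$ be standard normal in $\mathbb R^p$. Keeping only the Hermite components of degree one, and using $\operatorname{Var}|W|\le1$, we get $EU\ge\rho(E|W|)^2/p\ge\rho(1-1/p)$. Thus
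$$E[G_\Theta(Y)w]\ge e^{-1}\kappa\rho^k.\tag{4.2}$$

An estimator $\hat g$ corresponds to an estimator $\hat G$ with $\|\hat g-g\|_1=\frac12\int|\hat G-G_\Theta|\phi$. Write $[a]$ for the projection of $a$ onto $[-\tau,\tau]$, where $\tau=8\rho^k/\kappa$. By (4.1),
$$E\big|G_\Theta(Y)-[G_\Theta(Y)]\big|\le\rho^{2k}/\tau=\kappa\rho^k/8.\tag{4.3}$$

Given $Y$, the reflection $\Theta'=\Theta-2P_\Theta(Y)\omega(Y)$ preserves the law of $\Theta$ and changes the sign of $w$. Moreover,
$$\int(\sqrt{f_\Theta}-\sqrt{f_{\Theta'}})^2\le\tfrac18\|P_\Theta-P_{\Theta'}\|^2=\frac{P_\Theta(Y)^2}{2N}.$$
The laws of the data under $\Theta$ and $\Theta'$ thus differ in $L_1$ by at most $|P_\Theta(Y)|(2n/N)^{1/2}$. Averaging over the reflection gives
$$\big|E\big([\hat G(Y)]\,w\big)\big|\le\tau(n/N)^{1/2}\le\kappa\rho^k/8.\tag{4.4}$$
Since $|w|\le1$, (4.2)–(4.4) imply
$$\begin{aligned}E\big(|\hat G(Y)-G_\Theta(Y)|\mathbf 1_\Omega\big)&\ge E\big(([G_\Theta(Y)]-[\hat G(Y)])w\big)-2\tau P(\Omega^c)\\&\ge\kappa\rho^k\Big(\frac1e-\frac18-\frac18-\frac1{16}\Big)>\frac{\kappa\rho^k}{20}.\end{aligned}$$
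This proves the first assertion.

For the second, note that $\sigma=1$, and consider $f_{\Theta,a}=(1-a)\phi+af_\Theta$ for $a\in[0,1]$. On $\Omega$ these densities satisfy our assumptions. A sample from $f_{\Theta,a}$ can be simulated from a sample from $f_\Theta$ of the same size. The power $f_{\Theta,a}^{*m}$ is a polynomial in $a$ of degree at most $m$, with linear coefficient $m(f_\Theta-\phi)*\phi^{*(m-1)}$. By interpolation, this coefficient is a fixed linear combination of the values at $a=0,1/m,\dots,1$. An estimator with maximal risk $R$ in the restricted problem therefore yields an estimator of $f_\Theta*\phi^{*(m-1)}$, based on $mn$ observations, with risk at most $C_mR$ on $\Omega$. The argument above, which also covers randomized estimators, now gives the assertion. □

**Theorem 4.** *Fix $m\ge2$, $\lambda\in[1/m,1)$, $M\ge2$ and $s\in(0,1]$. Let $d\to\infty$, with $L_0\le L\le e^d$.*

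(i) *There are $c,C>0$, depending only on $m,\lambda,M$, such that* (1.1) *holds for every $k>0$ and $n=\lceil d^k\rceil$.*

(ii) *If $\log n/\log d\to\infty$ and $\log n=o(d)$, then* (1.2) *holds.*

*For $\lambda=1/m$, both statements remain true under the restriction $f_1=\dots=f_m$.*

*Proof.* In both cases $H=O(d^3)$ in Theorem 2.

For (i) take $t=1/d$. Then $\vartheta\log d\to\log(1/\lambda)$, and Theorem 2 gives
$$\limsup R_{n,d}\le C(2M)^m\lambda^{-1/2}\lambda^{(k-3)/2}.$$
For the lower bound apply Theorem 3 with $k'=\lfloor k\rfloor+2$ blocks and $p=\lfloor d/k'\rfloor$. Then $\kappa\to1$, $n=o(p^{k'})$ and $\lambda^{k'/2}\ge\lambda\cdot\lambda^{k/2}$.

For (ii) put $D=d/\log n$ and $k_*=\log n/\log D$. Both tend to infinity. In Theorem 2 take $t=D^{-1}(\log D)^{-2}$. Then $dt=o(k_*)$, $\vartheta\sim\log(1/\lambda)/\log D$ and $\log H=o(\log n)$. Hence $R_{n,d}\le\lambda^{(1-o(1))k_*/2}$.

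For the lower bound fix $\eta>0$, and take $k=\lceil(1+\eta)k_*\rceil$ and $p=\lfloor D\rfloor$ in Theorem 3. Then $kp=o(d)$, $\kappa=e^{-o(k)}$ and $\kappa^4p^k=n^{1+\eta+o(1)}$. Thus $R_{n,d}\ge\lambda^{(1+\eta+o(1))k_*/2}$, and we let $\eta\downarrow0$.

For the restricted problem use the second assertion of Theorem 3. □

**Remark 4.** The proof of Theorem 3 with $\rho=1$ applies to estimating $f_1$ itself. Then $U=1$, so $\kappa$ can be replaced by one. With $p=20$ and $d\ge40$, the risk for $f_1$ is at least $1/40$ whenever $n\le2^{-12}\,20^{\lfloor d/20\rfloor}$. The polynomial sample sizes in (1.1) are therefore due to the convolution.

**Remark 5.** Under the assumptions of Theorem 4, any bound $R_{n,d}\le C_d\,n^{-1/2}$ that holds for all $n$ has $C_d$ exponential in $d$. To see this, fix $p\ge20$ with $p\lambda(1-1/p)^6>1$, and apply Theorem 3 with $k=\lfloor d/p\rfloor$ and the largest admissible $n$.

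## 5. Computational Aspects

Our estimator searches a very large finite set. We show that an efficient replacement is unlikely to exist, even for two identically distributed summands.

The *continuous learning with errors* problem of Bruna, Regev, Song and Tang (2021) concerns independent copies of a pair $(Y,V)$, where $Y$ is $N(0,I/(2\pi))$ in $\mathbb R^d$. Under the null hypothesis, $V$ is uniform on $[0,1)$ and independent of $Y$. Under the alternative, $V=\gamma\,u\cdot Y+e$ modulo one, where $u$ is a hidden random unit vector and $e$ is an independent $N(0,\beta^2/(2\pi))$ error.

Let $\beta\in(0,1)$ and $\gamma\ge2\sqrt d$, with $\gamma/\beta$ polynomially bounded. These authors show that a polynomial-time test would give polynomial-time quantum algorithms approximating worst-case lattice problems within polynomial factors. We take $\beta=1/4$ and $\gamma=2\sqrt d$, and adapt their rejection sampling argument.

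**Theorem 5.** *Let $m=2$, $\lambda=1/2$, $M=2$, $s=1$ and $L=8\sqrt d$. Suppose an algorithm, given observations from any $f$ satisfying* (A) *and* (C)*, runs in time polynomial in $d$ and returns a density $\hat g$ that can be evaluated in polynomial time. Suppose also that $\|\hat g-f*f\|_1\le1/20$ with probability at least $2/3$. Then the above testing problem can be solved in polynomial time.*

*Proof.* Keep $X=\sqrt{2\pi}\,Y$ with probability $(1+\sin2\pi V)/2$. On average, half of the observations are kept. Under the null hypothesis they have density $\phi$. Under the alternative they have density
$$f(x)=\phi(x)\big(1+a\sin(\xi\cdot x)\big),\qquad a=e^{-\pi/16},\quad\xi=\sqrt{8\pi d}\;u.$$
Both densities satisfy (A) and (C). With $g_0=\phi*\phi$, a direct calculation gives
$$\frac{f*f}{g_0}(y)=1-\frac{a^2}2\cos(\xi\cdot y)+2ae^{-|\xi|^2/4}\sin(\xi\cdot y/2)+\frac{a^2}2e^{-|\xi|^2}.$$
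Hence $\|f*f-g_0\|_1\to a^2/\pi>1/5$.

For large $d$, with probability at least $2/3$, the distance $\|\hat g-g_0\|_1$ is therefore at most $1/20$ under the null hypothesis and at least $3/20$ under the alternative. This distance equals $2\int(1-\hat g/g_0)_+\,g_0$. The integrand is bounded, so simulation from $g_0$ separates the two cases in polynomial time. □

The formula for $f*f$ also shows that convolution can preserve oscillations of arbitrarily high frequency. For this reason Lemma 2 selects its frequencies according to the densities, and a Hermite expansion of fixed degree cannot take its place.
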